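# A Dichotomy for Edge Weight Prediction from Vertex Scores: Nearly Linear-Time Algorithms versus Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many theories of signed networks give each vertex one score as a rater and one as a target, and predict an edge weight by applying a fixed rule to the scores of its ends. Fairness × goodness, structural balance and status are examples. We ask how closely one can match the best possible scores, with no assumption on the graph or the weights, when a random set of $dn$ edges of an $n$-vertex network is visible. For rules with finitely many score values and predictions in $(-1,1)$, the answer depends on whether the rule's table has a *corner*: a $2\times2$ submatrix with exactly three equal entries. If it has none, one nearly linear-time algorithm, which is not told the rule, has excess mean squared error $\mathrm{polylog}(n)/d$. This is optimal up to logarithms and improves the known polynomial-time rate $1/\sqrt d$. If it has a corner, then for each $\delta>0$ there are networks with $d=2^{\Theta(\sqrt{\log n})}$ on which every polynomial of degree at most $2^{c\sqrt{\log n}}$ in the visible weights has excess error at least $d^{-1/2-\delta}$. This lower bound covers low-degree predictors, not all efficient algorithms. We also obtain the fast rate in polynomial time for real-valued fairness × goodness when fairness is bounded away from zero.**

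## I. Introduction

In a weighted signed network (WSN), an edge $(u,v)$ carries a number in $[-1,1]$ recording how much $u$ trusts or distrusts $v$. Most of these numbers are never observed. Kumar, Spezzano, Subrahmanian and Faloutsos [1] proposed to predict them by the product of the *fairness* of $u$ and the *goodness* of $v$. They asked for a method that is scalable, always finds a solution, is accurate, and stays accurate when much of the network is hidden. They proved the first two properties for their algorithm FGA, and tested the last two against balance, status and other vertex scores.

Each such theory is a rule for combining two scores. This suggests a question about all of them at once: *for which rules can an efficient algorithm predict hidden edges almost as well as the best scores would, on every network?* No real network obeys any rule exactly, so we assume nothing about the data. We measure the *excess error*, the amount by which our mean squared error exceeds that of the best scores chosen with full knowledge of the network.

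Let $d$ be the number of visible edges per vertex, and let $\tilde O$ hide powers of $\log n$. For a rule with finitely many score values, exponential time gives excess error $O(1/d)$, while the best general polynomial-time guarantee we know is $O(1/\sqrt d)$. We prove the following.

(i) **Rules without a corner.** One algorithm, running in nearly linear time, has excess error $\tilde O(1/d)$ against *all* finite corner-free rules simultaneously (Theorem 1).

(ii) **Real-valued scores.** In polynomial time, the same rate holds when every rater responds to goodness through its own polynomial curve, of bounded degree and with slope bounded away from zero (Theorem 2).

(iii) **Rules with a corner.** If the repeated value of the corner lies in $(-1,1)$, low-degree polynomial predictors cannot improve the exponent $1/2$ (Theorem 3).

For finite rules with values in $(-1,1)$, the two cases are exhaustive. Two-faction balance is on the fast side and three-faction balance on the slow side. Status is fast if it predicts strictly graded weights and slow if it predicts only signs.

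## II. Related Work

**Prediction in Signed Networks.** Balance [2], weak balance [3] and status [4] are the classical sign theories. Cesa-Bianchi et al. [5] bound the number of mistakes on hidden edges of an arbitrary signed graph. Their efficient batch bound loses a factor $\log n$ against the best clustering, plus a square-root term. Makarychev et al. [6] obtain an additive $\tilde O(n)$ term for correlation clustering on arbitrary graphs, when the signs come from a true clustering with random noise. Lizurej et al. [7] axiomatize FGA and study its manipulation. *Our bounds have leading constant one and assume no noise model.*

**Matrix Prediction.** The closest general results use the max-norm [8] or its online relatives [9], [10]. They give the rate $1/\sqrt d$ for every finite rule. Foygel and Srebro [11] refine this to $\tilde O(1/d+\sqrt{\mathrm{OPT}/d})$, which is fast only when the rule fits almost perfectly. Fast rates under misspecification are known for uniformly sampled matrices and tensors [12], [13]. Chen et al. [14] allow arbitrary graphs, but assume a correct additive or rank-one model. *We obtain the fast rate with an arbitrary graph and arbitrary weights together.*

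**Techniques.** We borrow boosting on level sets [15], offset inequalities for squared loss [16], [17], and Trevisan's use of expanders for unique games [18]. Lemma 1 is a matrix multiplicative-weights argument in the spirit of [19]. Corner-freeness is the rectangularity condition from counting constraint satisfaction [20]. The lower bound uses the low-degree method [21], [22].

## III. Preliminaries

A WSN is $G=(V,E,W)$ with $E\subseteq V\times V$ and $W:E\to[-1,1]$. Let $n=|V|$ and $k=\lceil\log_2n\rceil$. For $S\subseteq E$, let $L_S(p)$ be the average of $(W(e)-p(e))^2$ over $e\in S$.

A *rule* is a function $F:\mathcal A\times\mathcal B\to[-1,1]$. It is *finite* if $\mathcal A$ and $\mathcal B$ are finite. An *$F$-scoring* is a function $M(u,v)=F(a(u),b(v))$, where $a:V\to\mathcal A$ and $b:V\to\mathcal B$ are arbitrary. Let $\mathrm{OPT}_F=\inf_M L_E(M)$.

A uniformly random set of $m$ edges is revealed with its weights, where $n\le m<|E|$. Put $d=m/n$. A predictor outputs a function $p$ on $V\times V$, which need not be an $F$-scoring. Its *error* is $\mathbb E(W(e)-p(e))^2$ for a uniformly random hidden edge $e$. Its *excess error* is this quantity minus $\mathrm{OPT}_F$. The leave-one-out and leave-$\mathcal N$%-out experiments of [1] are special cases.

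Running times count arithmetic operations. Constants in error bounds may depend on $F$. Since $d\le n$, we may assume throughout that $n$ is large in terms of $F$.

## IV. Algorithm: "Layered" Fairness and Goodness

### A. Corners and Expanders

*Definition 1:* A *corner* of $F$ is a choice of $a,a',b,b'$ with
$$F(a,b)=F(a,b')=F(a',b)\ne F(a',b').$$

If $F$ is corner-free, the pairs with $F(a,b)=c$ form a disjoint union of complete bipartite graphs on $\mathcal A\sqcup\mathcal B$. The edges on which a scoring differs from $c$ are therefore the edges cut by a vertex coloring. In an expander, a coloring that cuts few edges is nearly constant. This is the fact that the algorithm exploits.

A graph has *conductance at least $\varphi$* if every vertex set $S$ with at most half the total volume (sum of degrees) has at least $\varphi\,\mathrm{vol}(S)$ edges leaving it. We use the following result.

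*Expander decomposition* [23, Theorem 1.2]: Given a graph with $m$ edges and $\varphi>0$, a randomized algorithm runs in time $O(m\log^4m/\varphi)$. With high probability it partitions the vertices into clusters that induce subgraphs of conductance at least $\varphi$, with $O(\varphi m\log^3m)$ edges between clusters.

We take $\varphi=\Theta(k^{-3})$, so that at most half the edges cross. To keep the failure probability below $n^{-10}$ on graphs with fewer than $n$ edges, we run it on enough disjoint copies to reach $n$ edges and keep the copy with the fewest crossing edges.

### B. Layers and Steps

Let $T$ be a set of training edges, $p:V\times V\to[-1,1]$ the current predictor, and $r=W-p$. Norms $\|\cdot\|$ and inner products of functions on edges are sums over $T$. The Euclidean norm of a parameter vector is $|w|$.

Divide $[-1,1]$ into $4k$ *buckets* of length $1/(2k)$. For each bucket $I$, view the training edges with $p(e)\in I$ as a bipartite graph on a rater copy and a target copy of $V$. Decompose it into expanders, then decompose the graph of crossing edges, and continue for $2k+1$ levels.

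A pair $(u,v)$ with $p(u,v)\in I$ lies in *layer* $(I,i)$ if $i$ is the first level at which $u$ and $v$ share a cluster. There are $O(k^2)$ layers. If the decompositions succeed, every training edge lies in one.

A *step* is a function of one of three forms. Here $x\in[-1,1]^V$, $j$ is the layer of $(u,v)$, and $z\in[-1,1]$ is the value $p(u,v)$ rescaled affinely from its bucket $I$:

$$h(u,v)=x(u)\,\big(w_{v,j}+w'_{v,j}\,p(u,v)\big),\tag{1}$$
$$h(u,v)=x(v)\,\big(w_{u,j}+w'_{u,j}\,p(u,v)\big),\tag{2}$$
$$h(u,v)=x(u)\,\Big(w_v+\sum_{i=0}^k w_{u,I,i}\,z^i\Big).\tag{3}$$

Forms (1) and (2) are zero on pairs with no layer. Form (3) is needed only for Theorem 2.

In each form, collect the $O(nk^2)$ coefficients into a vector $w$, and write the bracket, evaluated on $T$, as $\Psi w$. Define
$$\mathrm{cost}(w)=\|\Psi w\|^2+|w|^2,\qquad \mathrm{gain}(x,w)=2\langle r,h\rangle-\mathrm{cost}(w).$$
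Since $|x|\le1$, adding $h$ to $p$ lowers $\|W-p\|^2$ by at least the gain.

Let $r\circ x$ be the residual multiplied by the value of $x$ at the relevant end of each edge. For fixed $x$, the gain is maximized by
$$w=(\Psi^\top\Psi+\mathrm{Id})^{-1}\Psi^\top(r\circ x).\tag{4}$$
The maximum equals $x^\top Cx$ for a positive semidefinite matrix $C$. For forms (1) and (2), $\Psi^\top\Psi$ is block diagonal with $2\times2$ blocks, so a product with $C$ takes time $\tilde O(m)$. For form (3) it takes polynomial time.

*Lemma 1:* Let $C$ be an $n\times n$ positive semidefinite matrix. Using $O(k^4)$ products with $C$ and $\tilde O(n)$ further time, one can find, with probability $1-n^{-10}$, a vector $x\in[-1,1]^n$ for which $x^\top Cx$ is within a factor $O(k^2)$ of its maximum over the cube.

### C. Predicted Edge Weight

The Layered Fairness–Goodness algorithm (LFG) with $R$ rounds is as follows.

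1. Choose disjoint random sets $T,T'$ of $m'=\lfloor m/3\rfloor$ visible edges each. Set $p_0=0$.
2. For $t=0,\dots,R-1$:
   - Build the layers of $p_t$.
   - For each form in use, find $x$ by Lemma 1 and $w$ by (4). Keep the step of largest gain.
   - Round $x$ and $w$ toward zero to multiples of $n^{-10}$. Let $p_{t+1}$ be $p_t+h$, clipped to $[-1,1]$.
3. Return the $p_t$ that minimizes $L_{T'}(p_t)$.

### D. Algorithm Analysis

The proofs for this section are in Appendix A.

*Theorem 1 (**Accuracy Theorem**):* Run LFG with forms (1) and (2) on any WSN.

(a) With $R=k^{11}$ it takes time $\tilde O(m)$ and then predicts any pair in time $\tilde O(1)$. Its excess error is $\tilde O(1/d)$ for every finite corner-free rule.

(b) With $R=k^{11}\lceil\sqrt d\rceil$ it takes time $\tilde O(m\sqrt d)$. The error bound in (a) still holds, and its excess error is $\tilde O(1/\sqrt d)$ for every finite rule.

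*Theorem 2 (**Real-Valued Scores**):* Fix $\ell\ge1$ and $\tau>0$. Let $\mathcal A$ be the set of polynomials $\pi$ of degree at most $\ell$ that map $[-1,1]$ into itself and satisfy $|\pi'|\ge\tau$ there. Let $\mathcal B=[-1,1]$ and $F(\pi,g)=\pi(g)$. With all three forms and $R=k^{11}$, LFG runs in polynomial time and has excess error $\tilde O(1/d)$ on every WSN.

Taking $\pi_u(g)=f(u)g$ covers all fairness × goodness scores with fairness at least $\tau$. On the three real networks examined in [7], FGA gives every vertex fairness at least $0.7$.

Both theorems follow from one criterion.

*Definition 2:* A function $M$ is *$(K,\nu)$-decomposable at $p$* if, on $T$, the difference $M-p$ is a sum of $J$ steps whose coefficient vectors satisfy
$$J\sum_{i=1}^J\mathrm{cost}(w_i)\le K\big(\|M-p\|^2+\nu\big).$$

*Lemma 2:* Let $M:V\times V\to[-1,1]$, $1\le K\le n$ and $\nu\ge n$. Suppose that for every $T$, $M$ is $(K,\nu)$-decomposable at each iterate whose expander decompositions succeed. There is an absolute constant $C_0$ such that, if $C_0Kk^3\le R\le n^2$, the error of LFG is at most
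$$L_E(M)+\tilde O\big((\nu+nK)/m\big).$$

### E. Comparison to FGA

FGA solves the equations
$$g(v)=\operatorname*{avg}_{u\to v}f(u)W(u,v),\qquad f(u)=1-\tfrac12\operatorname*{avg}_{u\to v}|W(u,v)-g(v)|.$$
If the coefficient $w'$ is dropped from form (1), equation (4) becomes
$$w_{v,j}=\frac{1}{1+|in_j(v)|}\sum_{u\in in_j(v)}x(u)\,r(u,v),$$
where $in_j(v)$ is the set of training predecessors of $v$ in layer $j$. This is FGA's goodness equation, applied to the residuals in one layer, with $x$ acting as a signed fairness.

The fairness equation, however, has to change. Take a complete bipartite network in which half the raters always give $1$ and the others always give $1/2$. These weights are exactly of the form $f(u)g(v)$. FGA returns goodness $9/14$ and fairness $23/28$ and $13/14$. It thus predicts about $0.53$ for the edges of weight $1$, however large the network is.

## V. Hard Weighted Signed Networks

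This section and Appendix B have their own notation. Fix $\delta\in(0,1/2]$ and a rule, finite or not, that has a corner with repeated value $c\in(-1,1)$ and fourth value $c+\Delta$.

Choose an integer $\kappa\ge2$ with $|c-\Delta/(\kappa-1)|\le1$. Choose a power of two $s\ge128$ with $5/(2\log_2(s/4))<\delta$. For an integer $r\to\infty$, put
$$\omega=s^2,\quad D=2^r,\quad d_0=(s/4)^{2r},\quad q=\omega^24^r,\quad N=q^{\omega r},$$
$$g_0=\lceil 2\log_2N/r\rceil,\qquad \Lambda=(Nd_0^{g_0})^{10},\qquad n=2N\Lambda.$$
Then $N$ and $n$ are $2^{\Theta(r^2)}$, so $D$ and $d_0$ are $2^{\Theta(\sqrt{\log n})}$.

**The graph.** A *word* consists of $r$ blocks of $\omega$ letters from $[q]$. For each of the $N$ words, create $\Lambda$ raters and $\Lambda$ targets. Let $P(x,x')$ be the probability that $x$ becomes $x'$ when each letter is independently resampled with probability $1/s$. The matrix $P$ is symmetric and stochastic.

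Join each rater with word $x$ to each target with word $x'$ independently with probability $d_0P(x,x')/\Lambda$. Call the result $G_0$. Delete all edges on cycles shorter than $g_0$, ignoring direction, to obtain $G$.

**The weights.** All weights are $\pm1$. Under $\mathbb Q$ they are independent with mean $c$.

Under $\mathbb P$, choose a uniformly random *key* $Z\subset[q]$ of size $q/\omega$, and give each vertex an independent uniform color in $[\kappa]$. A rater is *active* if each of its blocks has exactly one letter in $Z$. A target is *active* if none of its letters is in $Z$. Given these choices, the weights are independent with means:

- $c+\Delta$, if both ends are active and have the same color;
- $c-\Delta/(\kappa-1)$, if both ends are active and have different colors;
- $c$, otherwise.

A constant power of $1/d_0$ separates the two effects that matter. Enough edges join active vertices for the corner to exploit them, but two independent keys share too few active edges for low-degree statistics to notice.

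*Theorem 3 (**Corner Theorem**):* For all large $r$, some outcome $G$ has $|E|=\Theta(d_0n)$ and the following properties.

(a) Let $|E|/2\le m<|E|$. Suppose each prediction is a polynomial of degree at most $D$ in the visible weights. Its coefficients may depend arbitrarily on the graph, the visible set, the hidden edge and random bits. Then the excess error, averaged over $\mathbb P$, is at least $d^{-1/2-\delta}$.

(b) Every polynomial $f$ of degree at most $2D$ in the weights satisfies
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le n^{-\Omega(1)}(\mathbb E_{\mathbb Q}f^2)^{1/2}.$$

(c) Let $m=\lceil|E|/2\rceil$. Any polynomial-time predictor with values in $[-1,1]$ and excess error at most $d^{-1/2-\delta}$ for all weights on $G$ yields a polynomial-time test that distinguishes $\mathbb P$ from $\mathbb Q$ with error probability $o(1)$.

The proof is in Appendix B. The degree $D$ exceeds every power of $\log n$. Parts (b) and (c) are the customary evidence that the bound extends to all polynomial-time predictors. They do not prove this, and the general low-degree conjecture has counterexamples [24].

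## VI. Signed Edge Weight Prediction

Two simple observations calibrate these results.

First, exponential time gives excess error $O(1/d)$ for every finite rule. Exponential weights over all $(|\mathcal A||\mathcal B|)^n$ scorings has squared-loss regret $O(n)$. Averaging its predictors over a random ordering of the visible edges gives the claim, by exchangeability (see [16]). So the slow rate is not forced by a lack of information.

Second, no predictor beats $\Omega(1/d)$ in the worst case for a nonconstant rule. Let the weights be an exact $F$-scoring in which $n/2$ vertices have a single edge each, with weights chosen independently from two values. In the leave-one-out experiment, these edges cannot be predicted.

*Corollary 1 (**Dichotomy**):* Let $F$ be a nonconstant finite rule with values in $(-1,1)$.

- If $F$ is corner-free, excess error $\tilde O(1/d)$ is attainable in nearly linear time, and no predictor has a better exponent.
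- Otherwise, $\tilde O(1/\sqrt d)$ is attainable in polynomial time. For no fixed $\delta>0$ is $\tilde O(d^{-1/2-\delta})$ attainable by polynomial predictors of polylogarithmic degree.

A corner contains two equal entries in one row. Hence every rule that is strictly monotone in the target's score is corner-free. Table I lists examples, with $0<c<1$.

**TABLE I.** Exponent of $1/d$. The value $1/2$ refers to the low-degree barrier of Theorem 3.

| Theory | Rule | Corner | Exponent |
|---|---|---|---|
| Balance | $c\,ab$, with $a,b=\pm1$ | no | 1 |
| Weak balance, at least 3 factions | $c$ if $a=b$, otherwise $-c$ | yes | 1/2 |
| Weighted status, finitely many levels | strictly increasing in $b-a$ | no | 1 |
| Signed status, at least 3 levels | $c\,\mathrm{sign}(b-a)$ | yes | 1/2 |
| Fairness × goodness, $f\in[\tau,1]$ | $fg$ | no | 1 |
| Fairness × goodness, $f\in[0,1]$ | $fg$ | yes | 1/2 |

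The upper bound in the last row is the max-norm bound [8].

A table with entries $\pm c$ is corner-free exactly when every $2\times2$ submatrix has an even number of negative entries. This means that it equals $c\,\sigma(a)\sigma'(b)$ for sign functions $\sigma,\sigma'$. So two-faction balance, with its degenerate cases, is the only pure sign theory on the fast side.

## VII. Conclusion

- **A criterion.** For finite rules with values in $(-1,1)$, corners separate a nearly linear-time rate of $1/d$ from a low-degree barrier at $1/\sqrt d$.
- **Accuracy and robustness.** The upper bounds hold on every WSN and for every fraction of hidden edges. They cover fairness × goodness with fairness bounded away from zero.
- **Limits.** The logarithmic factors are large, and we make no empirical claim. We leave open corners with repeated value $\pm1$, a full classification of real-valued rules, and hardness from a standard complexity assumption.

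## Appendix A: Proofs for the Algorithm

**Proof for Lemma 1: Maximizing over the cube.**

Assume $C\ne0$, and let $\mu$ be the maximum. In this proof matrix norms are operator norms. Maintain a positive diagonal matrix $Y$, initially the identity, and put
$$B=Y^{-1/2}CY^{-1/2},\qquad X=B^{2k}/\operatorname{tr}B^{2k}.$$
Always $\mu\le\|B\|\operatorname{tr}Y$. Repeat the following $O(k^2)$ times and return the best candidate.

1. From $O(k)$ vectors $B^k\zeta$ with standard Gaussian $\zeta$, compute estimates $\tilde X_{ii}$ that sum to one. With high probability each is within a factor $2$ of $X_{ii}$.
2. Let $H=\{i:\tilde X_{ii}>256k\,Y_{ii}/\operatorname{tr}Y\}$, and let $\Pi$ set the coordinates in $H$ to zero.
3. For $O(k)$ fresh vectors $\zeta$, record as a candidate $Y^{-1/2}\Pi B^k\zeta$, scaled to have sup norm one if it is nonzero.
4. Double $Y_{ii}$ for $i\in H$.

Consider the potential $\Phi=(\operatorname{tr}Y)^{2k}\operatorname{tr}B^{2k}\ge\mu^{2k}$. Initially $\Phi\le n(n\mu)^{2k}$, because $\|C\|\le\mu$.

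Suppose $\sum_{i\in H}X_{ii}\ge1/16$. Step 4 replaces $B$ by $SBS$, where $S$ is diagonal with entries $2^{-1/2}$ on $H$ and $1$ elsewhere. By the Lieb–Thirring inequality,
$$\operatorname{tr}(SBS)^{2k}\le\operatorname{tr}(S^{2k}B^{2k}S^{2k})\le(1-\tfrac1{32})\operatorname{tr}B^{2k}.$$
Meanwhile $\operatorname{tr}Y$ grows by a factor of at most $1+1/(256k)$. So $\Phi$ is multiplied by at most $e^{-1/64}$. Hence one of the first $O(k^2)$ repetitions has $\sum_{i\in H}X_{ii}<1/16$.

In that repetition, let $z\sim N(0,X)$, which is the law of $B^k\zeta$ up to scale. The power mean inequality gives
$$\operatorname{tr}(BX)\ge(\operatorname{tr}B^{2k}/n)^{1/(2k)}\ge\|B\|/\sqrt2.$$
By the triangle inequality in $L^2$,
$$\big(\mathbb E\,z^\top\Pi B\Pi z\big)^{1/2}\ge(2^{-1/4}-\tfrac14)\|B\|^{1/2}\ge\tfrac12\|B\|^{1/2}.$$
The Paley–Zygmund inequality then gives $z^\top\Pi B\Pi z\ge\|B\|/8$ with probability at least $1/12$.

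For $i\notin H$ we have $X_{ii}\le512k\,Y_{ii}/\operatorname{tr}Y$. So with high probability $z_i^2/Y_{ii}=O(k^2/\operatorname{tr}Y)$ for all such $i$. Thus, with high probability, some candidate has value $\Omega(\|B\|\operatorname{tr}Y/k^2)=\Omega(\mu/k^2)$. ∎

**Proof for Lemma 2: From decompositions to accuracy.**

Put
$$D_t=\|W-p_t\|^2-\|W-M\|^2,\qquad Q_t=\|M-p_t\|^2,$$
so that $2\langle r,M-p_t\rangle=D_t+Q_t$. Call $t$ *good* if $D_t+Q_t/2\le\nu$. With probability at least $1-1/n$, all subroutines succeed in the first $R_0=\lfloor C_0Kk^3\rfloor$ rounds. We first show that then some $t\le R_0$ is good.

*Progress.* Write $M-p_t=\sum_ih_i$ as in Definition 2. Rescaling $w_i$ optimally gives a step of gain $\langle r,h_i\rangle^2/\mathrm{cost}(w_i)$. By Cauchy–Schwarz, the largest of these gains is at least
$$\frac{(D_t+Q_t)^2}{4K(Q_t+\nu)}.$$
If $t$ is not good, then
$$D_t+Q_t\ge\frac{Q_t+\nu}2\quad\text{and}\quad D_t+Q_t\ge\max(D_t,\,2\nu-D_t).$$
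So some step has gain at least $\max(D_t,2\nu-D_t)/(8K)$. The algorithm finds one within a factor $O(k^2)$ of this.

The vector (4) has nonnegative gain, so $|w|^2\le\|r\|^2\le4n^2$. Rounding therefore changes the training error by at most $n^{-2}$, and clipping does not increase it. Hence, for some $\theta=\Omega(1/(Kk^2))$,
$$D_{t+1}\le D_t-\theta\max(D_t,\,2\nu-D_t).$$
While $D_t>\nu$, it shrinks by a factor $1-\theta$ per round. Afterwards $2\nu-D_t\ge\nu$ grows by a factor $1+\theta$ per round. Since $|D_t|\le4n^2$, this can last only $O(k/\theta)$ rounds. So a good $t\le R_0$ exists if $C_0$ is large enough.

*From training to validation.* Let $\mathcal P$ consist of $M$ and all functions obtainable in at most $R_0$ rounds from arbitrary partitions and arbitrary rounded parameters with $|w|\le2n$. This class does not depend on $T$ or $T'$. Each round is described by $\tilde O(n)$ bits, so $\ln|\mathcal P|=\tilde O(nK)$.

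For $p\in\mathcal P$, define functions on $E$ by
$$y=(W-p)^2-(W-M)^2,\qquad \rho=(p-M)^2,\qquad \xi=y+\rho/4.$$
Then $|\xi|\le5\sqrt\rho$. Match the edges of $T$ and $T'$ at random into pairs $(e_i,e_i')$, and put
$$U(p)=\sum_{T'}y-\sum_Ty-\frac12\sum_T\rho=\sum_i\big(\xi(e_i')-\xi(e_i)\big)-\frac14\sum_{T\cup T'}\rho.$$
The distribution is invariant under swaps within pairs. Conditional on the unordered pairs,
$$\mathbb E\,e^{\lambda U(p)}\le\exp\Big((25\lambda^2-\lambda/4)\sum_{T\cup T'}\rho\Big)=1\qquad\text{for }\lambda=1/100.$$
Hence $\mathbb E\max_pU(p)\le100\ln|\mathcal P|$. This maximum is nonnegative, because $U(M)=0$.

A good iterate has $\sum_{T'}y\le\nu+U(p_t)$. The returned predictor $\hat p$ does at least as well on $T'$, and $\mathbb EL_{T'}(M)=L_E(M)$. Therefore
$$\mathbb EL_{T'}(\hat p)\le L_E(M)+\frac{\nu+100\ln|\mathcal P|}{m'}+\frac4n.$$

*From validation to hidden edges.* Given $T$ and the iterates, $T'$ is a uniform subset of $E\setminus T$. Hoeffding's inequality for sampling without replacement gives
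$$\mathbb E\max_{t\le R}|L_{T'}(p_t)-L_{E\setminus T}(p_t)|=O(\sqrt{k/m}).$$
The set $E\setminus(T\cup T')$ is at least as large as $T'$, so its averages deviate from $L_{E\setminus T}$ by no more than those of $T'$ do. Given $T$, $T'$ and the output, the hidden edge is uniform in this set.

Finally, $m\le n^2$ implies that both $1/n$ and $1/\sqrt m$ are at most $n/m$. ∎

**Proof for Theorem 1: Finite rules.**

The running times follow from Section IV-B. Take $n$ so large that $|\mathcal A|,|\mathcal B|\le k$ and distinct values of $F$ differ by at least $1/k$. Fix an $F$-scoring $M$ and an iterate $p$, and let $Q=\|M-p\|^2$.

(a) Let $F$ be corner-free. For a bucket $I$ with midpoint $\mu_I$, let $c_I$ be a value of $F$ nearest to $\mu_I$. For a training edge in that bucket write $c(e)=c_I$, and call $e$ *deviant* if $M(e)\ne c_I$.

A deviant edge satisfies $|M(e)-\mu_I|\ge|M(e)-c_I|/2\ge1/(2k)$. Hence $|M(e)-p(e)|\ge1/(4k)$, and
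$$|c(e)-p(e)|\le|M(e)-p(e)|+\tfrac1{2k}\le3|M(e)-p(e)|.$$
So there are at most $16k^2Q$ deviant edges, and $\|c-p\|^2\le9Q$. The function $c-p$ is a step of form (1), with $x\equiv1$ and $(w,w')=(c_I,-1)$. Its cost is $O(Q+nk^2)$.

It remains to decompose $M-c$. Consider the bipartite graph $\{(a,b):F(a,b)=c_I\}$. Since $F$ has no corner, every path of length three in it closes to a 4-cycle, so its components are complete bipartite. Color each score by its component. Then $F(a,b)=c_I$ exactly when $a$ and $b$ have the same color.

Now take a cluster in a layer $j=(I,i)$. Color rater $u$ like $a(u)$ and target $v$ like $b(v)$. The deviant edges of the cluster are exactly its bichromatic edges. Choose a color of largest volume as the cluster's *main* color, and call vertices of other colors *exceptional* in layer $j$.

Each other color has at most half the volume of the cluster. By the conductance bound, the exceptional vertices have volume at most $2/\varphi$ times the number of deviant edges in the cluster. Summed over all clusters and layers, their volume is at most $32k^2Q/\varphi$.

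Define
$$w^{a}_{v,j}=\big(F(a,b(v))-c_I\big)\,\mathbf 1[v\text{ is exceptional in }j],$$
$$w^{b}_{u,j}=\big(F(a(u),b)-c_I\big)\,\mathbf 1[u\text{ is exceptional in }j\text{, and }b\text{ has the main color of its cluster}].$$
Every training edge $(u,v)$ in layer $j$ satisfies
$$M(u,v)-c_I=\sum_{a\in\mathcal A}\mathbf 1[a(u)=a]\,w^a_{v,j}+\sum_{b\in\mathcal B}\mathbf 1[b(v)=b]\,w^b_{u,j}.$$
Indeed, the first sum handles the case where $v$ is exceptional, and the second handles the case where only $u$ is. If neither is exceptional, both sides vanish.

These are at most $2k$ steps of forms (1) and (2). Each has cost $O(k^2Q/\varphi+nk^2)=O(k^5(Q+n))$. So $M$ is $(O(k^7),n)$-decomposable, and Lemma 2 gives the bound for either choice of $R$.

(b) For any finite $F$,
$$M-p=\sum_{a\in\mathcal A}\mathbf 1[a(u)=a]\,F(a,b(v))-p.$$
This is a sum of at most $k+1$ steps of form (1), each of cost $O(mk^2)$. Since $m=\sqrt d\cdot n\sqrt d$, the scoring $M$ is $(O(k^4\sqrt d),\,n\sqrt d)$-decomposable. Lemma 2 gives excess error $\tilde O(n\sqrt d/m)=\tilde O(1/\sqrt d)$. ∎

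**Proof for Theorem 2: Real-valued scores.**

Constants in this proof depend on $\ell$ and $\tau$. Write $M(u,v)=\pi_u(g(v))$ with $\pi_u(g)=\sum_{j\le\ell}c_{u,j}g^j$. The coefficients are $O(1)$, since $\pi_u$ is bounded on $[-1,1]$.

By the inverse function theorem there is a constant $\rho>0$ with the following property. For each $g^*\in[-1,1]$, the inverse of $\pi_u$ extends analytically to the complex disc of radius $\rho$ about $\pi_u(g^*)$. There it has modulus at most $2$ and derivative at most $2/\tau$ in modulus.

For each rater $u$ and bucket $I$, define a function $\gamma$ on $I$ as follows.

- If $I$ meets the range $\pi_u([-1,1])$, use this extension, centered at a point of the intersection.
- Otherwise, let $\gamma$ be the constant $\pm1$ whose image under $\pi_u$ is nearest to $I$.

For $p\in I$, let $p^*$ be the nearest point of the range. For any $g\in[-1,1]$, the point $p^*$ lies between $\pi_u(g)$ and $p$. Hence, in both cases,
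$$|g-\gamma(p)|\le\frac{|\pi_u(g)-p^*|}{\tau}+\frac{2|p^*-p|}{\tau}\le\frac2\tau|\pi_u(g)-p|.$$

For $1\le j\le\ell$, let $H_{u,j}$ be, on each bucket, the degree-$k$ Taylor polynomial of $\gamma^j$ in the rescaled variable $z$. For large $n$, Cauchy's estimate bounds its $i$th coefficient by $2^{j-i}$, and its error by $2^j/n$. Therefore
$$|g(v)^j-H_{u,j}(p)|=O(|M-p|+1/n).\tag{5}$$

Now use the identity
$$M-p=\sum_{j=1}^\ell c_{u,j}\big(g(v)^j-H_{u,j}(p)\big)+\Big(c_{u,0}+\sum_{j=1}^\ell c_{u,j}H_{u,j}(p)-p\Big).$$
Each term of the first sum is a step of form (3), with $x(u)$ a fixed constant multiple of $c_{u,j}$. The last bracket is a step of form (3) with $x\equiv1$. By the identity itself, it also obeys the bound in (5).

Each of these steps has cost $O(\|M-p\|^2+nk)$. So $M$ is $(O(k),n)$-decomposable, and Lemma 2 applies. ∎

## Appendix B: Proof for the Corner Theorem

We show that the random graph has two properties with probability $1-o(1)$, and then deduce (a)–(c).

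**Step 1: The corner beats the constant $c$.**

The expected number of $L$-cycles in $G_0$ is at most $\operatorname{tr}(d_0P)^L\le Nd_0^L$. So with probability $1-o(1)$ at most $\Lambda$ edges are deleted, and $|E|=(1+o(1))d_0N\Lambda$.

Fix any key. Draw a target word uniformly and a rater word from it according to $P$. A target block avoids $Z$ with probability $(1-1/\omega)^\omega\ge1/4$. Given this, the rater block has exactly one letter in $Z$ with probability
$$\frac1s\Big(1-\frac1{s\omega}\Big)^{\omega-1}\ge\frac1{2s}.$$
So both words are active with probability at least $(8s)^{-r}$.

Give the scores $a'$ and $b'$ to the active raters and targets of color $1$, and give $a$ and $b$ to all others. This scoring equals $c+\Delta$ on edges between those vertices and $c$ elsewhere. It improves on the constant $c$ by
$$\sum\big(2\Delta(W(e)-c)-\Delta^2\big),$$
summed over those edges. Each term has mean $\Delta^2$.

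With probability $1-o(1)$, every word has at least $\Lambda/(2\kappa)$ raters and as many targets of color $1$. Given the key and such colors, consider the sum over $G_0$. It has independent bounded terms, one per vertex pair. Its mean is $\Omega(d_0N\Lambda(8s)^{-r})$, which is $\Omega(N\Lambda)$ because $s\ge128$. Its variance is at most a constant times its mean. The deletions change it by $O(\Lambda)$.

By Chebyshev's inequality, the improvement per edge is $\Omega((8s)^{-r})$ with probability $1-o(1)$. Now $(8s)^{-r}=d_0^{-1/2}32^{-r}$, and $32^r=d_0^{\delta'}$ with $\delta'<\delta$ by the choice of $s$. Also $d=\Theta(d_0)$. So all but an $o(1)$ fraction of graphs satisfy
$$\mathbb P\big[\mathrm{OPT}_F\le L_E(c)-3d^{-1/2-\delta}\big]=1-o(1).\tag{6}$$

**Step 2: The low-degree moments are small.**

Let $\chi_e=(W(e)-c)/\sqrt{1-c^2}$ and $\chi_J=\prod_{e\in J}\chi_e$. The $\chi_J$ form an orthonormal basis under $\mathbb Q$. Put
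$$\mu_J=\mathbb E_{\mathbb P}\chi_J,\qquad \theta=\frac{\Delta^2}{1-c^2},\qquad \beta=\max(1,|\mathbb E_{\mathbb Q}\chi_e^3|),\qquad t=24\beta^2D^2.$$
We claim that all but an $o(1)$ fraction of graphs satisfy
$$\sum_{J\subseteq E,\ 1\le|J|\le2D}t^{|J|}\mu_J^2\le\eta^2,\qquad \eta:=N^{-1/4}.\tag{7}$$

If $J$ has a vertex of degree one, averaging over its color gives $\mu_J=0$. Otherwise $\mu_J^2$ is at most $\theta^{|J|}$ times the probability that all vertices of $J$ are *doubly active*, meaning active for each of two independent keys $Z,Z'$.

The size $|Z\cap Z'|$ is hypergeometric with mean $q/\omega^2=4^r$. It exceeds twice its mean with probability at most $\exp(-4^r/3)$. The sum of $(t\theta)^{|J|}$ over all $J$ with at most $2D$ edges is $\exp(O(2^rr^2))$. So such pairs of keys contribute $o(1/N)$. From now on, fix keys with $|Z\cap Z'|\le2q/\omega^2$.

*A norm bound.* Restrict the one-block transition matrix to doubly active rater blocks and doubly active target blocks. Group its rows by the positions $i,i'$ of their letters from $Z$ and $Z'$. Each group is a tensor product of submatrices of the one-letter transition matrix, all of norm at most one.

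At position $i$ or $i'$, the row letters form a set $S$ that is disjoint from the column letters. All entries of that factor equal $1/(sq)$, so its norm is at most $s^{-1}\sqrt{|S|/q}$. A group with $i\ne i'$ thus has squared norm at most $(s^2\omega)^{-2}$. A group with $i=i'$ has squared norm at most $2/(s^2\omega^2)$. Summing over groups, the squared norm is at most
$$s^{-4}+\frac2{s^2\omega}=3s^{-4}.$$

Let $B$ be the symmetric matrix indexed by rater words and target words, with entry $t\theta d_0P(x,x')$ between a doubly active rater word and a doubly active target word, and zero elsewhere. Taking the tensor power over the $r$ blocks, for large $r$,
$$\|B\|\le t\theta d_0(\sqrt3/s^2)^r=24\beta^2\theta(\sqrt3/4)^r\le2^{-r}.$$

*Counting subgraphs.* Give a subgraph $J$ of $G_0$ on doubly active vertices the mass $(t\theta)^{|J|}$. The expected total mass of $L$-edge paths between two given vertices is at most an entry of $B^L/\Lambda$, hence at most $2^{-rL}/\Lambda$. The same holds for $L$-cycles through a given vertex. Summed over $L\ge1$, this is at most $1/\Lambda$. For edge-disjoint pieces, expected masses multiply.

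A subgraph $J$ of $G$ with minimum degree at least two splits into components that are cycles and a remainder. The cycles have length at least $g_0$. Single such cycles have expected total mass at most
$$\frac n\Lambda\sum_{L\ge g_0}2^{-rL}\le\frac4N.$$
So collections of them, including the empty one, have expected mass at most $e^{4/N}$.

A nonempty remainder consists of $l\ge2$ edge-disjoint paths, possibly closed, joining $i$ vertices of degree at least three. Here $i\le\min(2l/3,\,2D)$. Such remainders have expected total mass at most
$$\sum_{l\ge2}\ \sum_{1\le i\le\min(2l/3,\,2D)}n^i\Big(\frac{i^2}\Lambda\Big)^l\le\sum_{l\ge2}l\Big(\frac{4D^2n^{2/3}}\Lambda\Big)^l=O(1/N),$$
using $n=2N\Lambda$, $\Lambda^{1/3}\ge N^3$ and $D^2\le N$.

The left side of (7) therefore has expectation $e^{4/N}(1+O(1/N))-1+o(1/N)=O(1/N)$. Markov's inequality proves the claim.

Fix a graph satisfying (6) and (7). Part (b) follows from (7) by Cauchy–Schwarz, since $t\ge1$ and $\eta=n^{-\Omega(1)}$.

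**Step 3: Polynomial predictors.**

Let $f=\sum_J\hat f(J)\chi_J$ have degree at most $D$, and write $\|f\|^2=\mathbb E_{\mathbb Q}f^2$. We first show that $\mathbb E_{\mathbb P}f^2$ is close to $\|f\|^2$.

Put $I(S)=\sum_{J\supseteq S}\hat f(J)^2$. Then $\sum_{|S|\le j}I(S)\le2D^j\|f\|^2$.

The expectation $\mathbb E_{\mathbb Q}[\chi_{J_1}\chi_{J_2}\chi_J]$ vanishes unless $J_1\setminus J=J_2\setminus J$ and $J\subseteq J_1\cup J_2$. It is always at most $\beta^{|J|}$ in absolute value. Grouping terms by $S=J_1\cap J$ and $S'=J_2\cap J$, and applying Cauchy–Schwarz, gives
$$|\widehat{f^2}(J)|\le\beta^{|J|}\sum_{S\cup S'=J}\sqrt{I(S)I(S')}.$$
This sum has $3^{|J|}$ terms, so
$$\sum_{|J|=j}\widehat{f^2}(J)^2\le4(3\beta^2D^2)^j\|f\|^4.$$
By the choice of $t$, it follows that $\sum_{J\ne\emptyset}t^{-|J|}\widehat{f^2}(J)^2\le\|f\|^4$. Together with (7), this gives
$$\mathbb E_{\mathbb P}f^2\ge(1-\eta)\|f\|^2\ge\tfrac12\|f\|^2.$$

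Now fix the visible set, the hidden edge $e$ and the random bits, and write the prediction as $c+f$. Since $f$ does not involve $W(e)$, the polynomial $(W(e)-c)f$ has $\mathbb Q$-mean zero and norm at most $\|f\|$. Its degree is at most $2D$, so by (7) its $\mathbb P$-mean is at most $\eta\|f\|$. Hence
$$\mathbb E_{\mathbb P}(W(e)-c-f)^2\ge\mathbb E_{\mathbb P}(W(e)-c)^2-2\eta\|f\|+\tfrac12\|f\|^2\ge\mathbb E_{\mathbb P}(W(e)-c)^2-2\eta^2.$$

Averaging shows that the error is at least $\mathbb E_{\mathbb P}L_E(c)-2\eta^2$. We always have $\mathrm{OPT}_F\le L_E(c)$, and $\eta^2=o(1/d)$. So (6) proves (a).

**Step 4: From a predictor to a test.**

Given all the weights, run the prediction experiment $n$ times with fresh randomness. In each run, let $\Gamma$ be the average of $(W(e)-c)^2-(W(e)-p(e))^2$ over the hidden edges. Declare $\mathbb P$ if some run has $\Gamma\ge d^{-1/2-\delta}$.

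Under $\mathbb Q$, given the visible data and the random bits of one run, the terms of $\Gamma$ are independent and bounded, with nonpositive means. By Hoeffding's inequality and a union bound, the test errs with probability at most $n\exp(-\Omega(n/d))=o(1)$.

Under $\mathbb P$, condition on weights satisfying the event in (6). The assumed guarantee gives $\mathbb E\Gamma\ge2d^{-1/2-\delta}$. Since $\Gamma\le4$, each run passes the threshold with probability at least $1/(4d)$. So some run passes it with probability $1-o(1)$. This proves (c). ∎
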